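# Functional linear regression on almost every observation window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how functional linear regression and functional canonical analysis depend on the window $[0,b]$ on which the predictor is observed. A set of windows is measured by the values of explained variance that it produces. For arbitrary square-integrable processes, the regression parameter function exists on almost no window, and a canonical weight function exists for almost no value of its canonical correlation. We then determine the consequences for prediction. Suppose that the processes are Gaussian and that the predictor eigenvalues obey a polynomial upper bound. If $\sum r_n^2<\infty$, then principal component regression and canonical regression, with arbitrary data-driven tuning, attain the prediction rate $r_n$ on almost no window. If the series diverges and $r_n$ is mildly regular, there is a smooth predictor for which they attain this rate on almost every window. A parallel dichotomy holds for Hausdorff measures.

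*Keywords:* canonical components; covariance operator; functional linear model; Hausdorff measure; observation window; parameter function; rate of convergence

## 1. Introduction

Samples of curves are seldom analyzed over the whole period during which they could have been recorded. Instead, an endpoint $b$ is chosen and one fits, for centered processes, the model

$$Y(t)=\int_0^b X(s)\beta_b(s,t)\,ds+\varepsilon(t),\qquad t\in T_2, \tag{1}$$

where $\varepsilon$ is uncorrelated with $X$ on $[0,b]$ (Ramsay and Silverman (2005)). For random vectors, discarding predictors always leaves a linear model with uncorrelated errors. For random functions, the existence of a square-integrable $\beta_b$ is a restriction.

He, Müller, Wang and Yang (2010) characterized this restriction by a summability condition, (C1). Under a stronger condition, (C2), they expanded the parameter function in canonical components. They applied the resulting estimator to medfly mortality curves cut off at day 40. We ask how their theory depends on such a cut. For a given pair of processes, on how many windows can the parameter function and the canonical weight functions exist? On how many can the associated estimators converge at a prescribed rate?

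It is known that model (1) can fail, and He *et al.* (2010) give an example. The closest earlier work is that of Kneip and Liebl (2020). They showed that the optimal reconstruction of the missing part of a curve is generally not an integral operator, since it must reproduce the last observed value. Hall and Hooker (2016) noted that a linear functional determined by a subinterval need not be an integral over it. Broader formulations are given by Eubank and Hsing (2008), Berrendero, Cholaquidis and Cuevas (2020) and Kneip, Liebl and Otto (2026).

Convergence rates for principal component regression are usually derived on a fixed window where a parameter function is assumed to exist (Hall and Horowitz (2007); Crambes and Mas (2013); Imaizumi and Kato (2018); Hucker and Wahl (2023); Yan and Yao (2026)). For fully observed curves with eigenvalues of order $m^{-\alpha}$, $\alpha>1$, the excess prediction error is then of order $n^{-\alpha/(\alpha+1)}$ or smaller. Cai and Yuan (2012) emphasized that the method depends on an alignment between the parameter function and the eigenfunctions.

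We show that these favorable situations are confined to exceptional windows, and we find the exact threshold between rates that can be typical and rates that cannot. The threshold is the convergence of $\sum r_n^2$. Thus $(n\log n)^{-1/2}$ can be attained on almost every window, while $n^{-1/2}(\log n)^{-0.51}$ cannot. No stationarity, eigenvalue spacing or lower bound on the eigenvalues is assumed. In form, the results resemble the theorems of Khintchine and Jarník on well approximable numbers.

Section 2 treats the existence of the parameter function, and Section 3 treats canonical weight functions and truncated expansions. The main result on estimation is in Section 4 and is applied to particular rates in Section 5. Auxiliary results appear in Section 6 and proofs in Section 7.

## 2. Observation windows and the functional normal equation

Let $X$ and $Y$ be centered, jointly measurable processes on $[0,1]$ and $T_2$, with $E\|X\|^2+E\|Y\|^2<\infty$. A scalar response is identified with a random multiple of a fixed function of unit norm. We refer to $[0,b]$, $0<b\le1$, as the window $b$, and write $\mathcal L_X\beta$ for the integral in (1). Kernels $\beta$ are extended by zero beyond their window.

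The Karhunen–Loève decompositions are

$$X(s)=\sum_m\xi_{m,b}\,\theta_{m,b}(s),\quad s\le b,\qquad Y(t)=\sum_j\zeta_j\varphi_j(t).$$

The eigenvalues $\lambda_m(b)=E\xi_{m,b}^2$ are arranged in non-increasing order, with ties resolved arbitrarily. By the max–min principle, they are non-decreasing in $b$.

Let $H_b$ be the closed linear span of the $\xi_{m,b}$. Let $P_b$ be the orthogonal projection onto $H_b$, and $\Pi_{L,b}$ the projection onto the span of the first $L$ scores. Projections act on processes coordinatewise. The best linear predictor and the explained variance are

$$Y_b^*=P_bY,\qquad I(b)=E\|Y_b^*\|^2 .$$

The spaces $H_b$ increase with $b$, so $I$ is non-decreasing.

**Condition (C1).** On the window $b$, summing over positive eigenvalues,

$$\sum_{m,j}\Big\{\frac{E[\xi_{m,b}\zeta_j]}{\lambda_m(b)}\Big\}^2<\infty .$$

By Theorem 2.3 of He *et al.* (2010), this holds if and only if $Y_b^*=\mathcal L_X\beta_b$ for a square-integrable $\beta_b$. Equivalently, with $r_{XX}$ and $r_{XY}$ the auto- and cross-covariance functions, $\beta_b$ solves the normal equation

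$$\int_0^b r_{XX}(s,w)\beta_b(w,t)\,dw=r_{XY}(s,t),\qquad s\le b,\ t\in T_2 . \tag{2}$$

Enlarging a window by a stretch that carries no information about $Y$ leaves $Y_b^*$ unchanged. We therefore measure sets of windows on the scale of explained variance.

**Definition 2.1.** A set $B$ of windows is *negligible* if $I(B)$ has Lebesgue measure zero.

If $B$ is negligible, then $I'=0$ almost everywhere on $B$ (Serrin and Varberg (1969)). Hence, when $I'>0$ almost everywhere, negligible sets are themselves Lebesgue null.

**Theorem 2.2 (Basic theorem for windows).** *For every pair $(X,Y)$, the set of windows on which Condition (C1) holds is negligible.*

The same follows for Condition (C2) of He *et al.* (2010), which implies (C1). The theorem says nothing if $I$ increases only by jumps, as it does for finite-dimensional predictors. The next result requires no continuity of $I$.

**Proposition 2.3.** *Assume that the covariance operator of $X$ on $[0,1]$ is injective and that (C1) holds on every window $b\in[p,q]$. Then $\beta_q(s,t)=0$ for almost all $(s,t)$ with $s>p$.*

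**Example 2.4.** Let $X$ be Brownian motion and $Y=\int_0^1\beta X+\varepsilon$, with $\beta\in L_2$ and independent error. Put $h(b)=\int_b^1\beta$. Then

$$Y_b^*=\int_0^b\beta X+h(b)X(b),\qquad I(b)=\int_0^bh^2 .$$

Since $\theta_{m,b}(b)^2=2/b$ for all $m$, Condition (C1) holds exactly when $h(b)=0$. In this case, Theorem 2.2 reduces to Sard's theorem for $I$.

## 3. Canonical and principal component analysis

Canonical variates can be defined whether or not weight functions exist (Eubank and Hsing (2008)). Let $P_Y$ be the projection onto the closed span of the $\zeta_j$. In statements about canonical components, we assume that $P_YP_1$ is compact. This is true if (C2) holds on $[0,1]$, or if $Y$ is finite-dimensional.

**Definition 3.1.** The $k$th canonical correlation $\rho_k(b)$ is the $k$th singular value of $P_YP_b$. If it is positive, the $k$th canonical variates are any variables $U_{k,b},V_{k,b}$ of unit variance with

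$$P_bV_{k,b}=\rho_k(b)U_{k,b},\qquad P_YU_{k,b}=\rho_k(b)V_{k,b}. \tag{3}$$

A weight function is a function $u\in L_2[0,b]$ with $U_{k,b}=\int_0^buX$.

Each $\rho_k$ is non-decreasing in $b$. The following result is not a special case of Theorem 2.2, because the variate $V_{k,b}$ being predicted changes with the window.

**Theorem 3.2.** *For every $k$, the values $\rho_k^2(b)$ at windows for which $U_{k,b}$ has a weight function form a Lebesgue null set.*

For almost every value of $\rho_1$, then, even the first term of the canonical expansion of the parameter function is undefined.

In practice, one works with finitely many principal components. The resulting approximation errors are

$$e_L(b)=E\|Y_b^*-\Pi_{L,b}Y_b^*\|^2,\qquad e_{k,L}(b)=E(U_{k,b}-\Pi_{L,b}U_{k,b})^2 .$$

To study them we add one condition, continuing the numbering of He *et al.* (2010).

**Condition (C3).** For some $\alpha>1$, $\lambda_m(1)=O(m^{-\alpha})$.

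Approximation by step functions shows that (C3) holds whenever $X$ is Hölder continuous in mean square, with any exponent.

We call a Gaussian pair *smooth* if $X$ has $C^\infty$ paths, (C3) holds for every $\alpha$, $Y$ is scalar and $\rho_1(1)<1$. We write $\Lambda^d$ for $d$-dimensional Hausdorff outer measure, so that $\Lambda^1$ is Lebesgue outer measure.

**Theorem 3.3 (Dichotomy for truncation errors).** *Let $0<d\le1$, and let $\epsilon_L>0$ be non-increasing with limit zero.*

(a) *If $\sum_L\epsilon_L^d<\infty$ and (C3) holds with $\alpha>1/d$, then, for every $k$,*

$$\Lambda^d\{I(b):e_L(b)=O(\epsilon_L)\}=0,\qquad \Lambda^d\{\rho_k^2(b):e_{k,L}(b)=O(\epsilon_L)\}=0 .$$

(b) *If $\sum_L\epsilon_L^d=\infty$ and $\inf_L\epsilon_{2L}/\epsilon_L>0$, there is a smooth pair for which both measures are positive, with $k=1$.*

Here and below, constants in $O(\cdot)$ and $O_p(\cdot)$ may depend on $b$.

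## 4. Estimation procedures

### 4.1. Preliminaries

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X_i$ observed on $[0,b]$. Let $(\hat\lambda_m,\hat\theta_m)$ be the eigenelements of $n^{-1}\sum X_i\otimes X_i$, and $\hat\varphi_p$ the eigenfunctions of $n^{-1}\sum Y_i\otimes Y_i$. Functional principal component regression (FPR; Yao, Müller and Wang (2005)) uses

$$\hat\beta(s,t)=\sum_{m\le L}\sum_{p\le M}\frac{\hat\sigma_{mp}}{\hat\lambda_m}\hat\theta_m(s)\hat\varphi_p(t),\qquad \hat\sigma_{mp}=\frac1n\sum_i\langle X_i,\hat\theta_m\rangle\langle Y_i,\hat\varphi_p\rangle . \tag{4}$$

Functional canonical regression (FCR), as implemented by He *et al.* (2010), applies canonical analysis to the same scores and sums over all resulting components. Without smoothing steps, it coincides with (4).

To see this, let $D_X,D_Y$ be the diagonal covariance matrices of the scores. The singular value decomposition of $D_X^{-1/2}\hat\sigma D_Y^{-1/2}$ yields the canonical correlations $\hat\rho_l$ and weight vectors $\hat u_l,\hat v_l$. It also shows that $\sum_l\hat\rho_l\hat u_l(D_Y\hat v_l)'=D_X^{-1}\hat\sigma$.

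The excess prediction error of a kernel $\beta$ is

$$\Delta_b(\beta)=E\|Y_b^*-\mathcal L_X\beta\|^2 ,$$

where the expectation is over a new observation. It is defined whether or not (C1) holds.

### 4.2. Attainable rates

We say that the rate $r_n$ is *attained on the window $b$* if $\Delta_b(\hat\beta)=O_p(r_n)$ for some choice of $L=o_p(n)$ and $M$. These numbers may depend on the sample, the window and the unknown distribution. Cross-validation and oracle choices are therefore included.

**Condition (C4).** The pair $(X,Y)$ is jointly Gaussian, and no non-zero variable $\langle g,Y\rangle$, $g\in L_2(T_2)$, belongs to $H_1$.

The second requirement excludes noiseless regression. It holds if $\rho_1(1)<1$.

**Theorem 4.1 (Dichotomy for prediction rates).** *Let $0<d\le1$, let $r_n>0$ be non-increasing with limit zero, and let $B$ be the set of windows on which $r_n$ is attained.*

(a) *If $\sum_nr_n^{1+d}<\infty$, then $\Lambda^d(I(B))=0$ for every pair that satisfies (C4) and satisfies (C3) with $\alpha>1/d$.*

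(b) *Suppose that $\sum_nr_n^{1+d}=\infty$ and that, for large $n$, the sequence $nr_n$ is non-decreasing and at least $\log n$. Then there is a smooth pair with $\Lambda^d(I(B))>0$. For $d=1$, this pair has $I(b)=b$, and $B$ contains almost every window.*

## 5. Application to logarithmic and polynomial rates

Taking $d=1$ shows that the rate $n^{-1/2}(\log n)^{-a}$ is attained on a non-negligible set of windows, for some pair satisfying (C3) and (C4), if and only if $a\le1/2$.

For $r_n=n^{-q}$ with $1/2<q<1$, part (a) bounds the Hausdorff dimension:

$$\dim I(B)\le\max\{1/q-1,\ 1/\alpha\}.$$

By part (b), the dimension $1/q-1$ occurs for a smooth pair. In particular, the familiar rate $n^{-\alpha/(\alpha+1)}$ is confined to windows whose explained variances form a set of dimension at most $1/\alpha$. This is so even if model (1) holds on $[0,1]$ with a very smooth parameter function.

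Three limitations should be noted.

- Part (a) excludes a bound along the full sequence of sample sizes. It does not exclude faster convergence along a subsequence.
- It concerns the estimator (4). Smoothed versions, and versions that discard some of the sample canonical components, are not covered.
- It is not a lower bound over all methods. In Example 2.4, adding $X(b)$ as a separate covariate restores an exact linear model on every window. This agrees with the use of boundary values by Kneip and Liebl (2020).

## 6. Additional results

From now on, $(Z_b,J(b))$ denotes either $(Y_b^*,I(b))$, the *regression case*, or $(\rho_k(b)U_{k,b},\rho_k^2(b))$, the *canonical case*. In the latter case, kernels depend on $s$ only, and $Z_b=0$ if $\rho_k(b)=0$. Put

$$\Delta_b(\beta)=E\|Z_b-\mathcal L_X\beta\|^2,\qquad \kappa(b,\tau)=\inf_\beta\{\Delta_b(\beta)+\tau\|\beta\|^2\},$$

where the infimum is over square-integrable kernels on the window $b$.

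For such a kernel and $b'\ge b$, we have $E\|(1-\Pi_{N,b'})\mathcal L_X\beta\|^2\le\lambda_{N+1}(b')\|\beta\|^2$. Consequently,

$$E\|(1-\Pi_{N,b'})Z_b\|^2\le2\kappa(b,\lambda_{N+1}(b')),\qquad b\le b' . \tag{5}$$

Nested spaces of equal finite dimension coincide. Windows with $\dim H_b<\infty$ therefore contribute only countably many values of $J$.

The first lemma adapts the classical width estimate for Brownian motion, viewed as a curve in Hilbert space. A related obstruction appears in the result of Steinwart (2024) that Brownian paths lie in no reproducing kernel Hilbert space.

**Lemma 6.1.** *Let $\epsilon,\tau>0$. If $\kappa(b,\tau)\le\epsilon$ and $\lambda_{N+1}(b)\le\tau$ for all $b\in B$, then $J(B)$ can be covered by $2N+1$ intervals of length $32\epsilon$.*

Eigenvalues may vary enormously between windows, so a single level $\tau$ does not suffice. The next lemma handles this by a stopping rule, combined with the telescoping argument familiar from Bernstein's inverse approximation theorems.

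**Lemma 6.2.** *Assume (C3), let $1/\alpha<d\le1$, and let $\ell_j$ be positive integers with $\sum_j\ell_j2^{-dj}<\infty$. Suppose that, for each $b\in B$ with $\dim H_b=\infty$, there are an integer $C$ and kernels $\beta_j$ on that window such that, for all large $j$,*

$$\Delta_b(\beta_j)\le C2^{-j},\qquad \|\beta_j\|\le\|\beta_{j-1}\|+C\{2^{-j}/\lambda_{C\ell_j}(b)\}^{1/2}. \tag{6}$$

*Then $\Lambda^d(J(B))=0$.*

Both converse statements rest on one construction.

**Lemma 6.3.** *Let $0<d\le1$, and let $N_j\ge j$ be non-decreasing integers with $\sum_j2^{-j}N_j=\infty$. Put $L_j=\lceil(3+1/d)N_j\rceil$. There are a smooth pair and a set $B$ with $\Lambda^d(B)>0$ such that, for $b\in B$, we have $\dim H_b=\infty$ and $I(b)=2\rho_1^2(b)=b$, and, in the regression case,*

$$\kappa\Big(b,\sum_{m>L_j}\lambda_m(b)\Big)=O(2^{-j/d}). \tag{7}$$

*If $d=1$, then $B$ contains almost every window.*

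For the remaining results, consider the regression case with $(X,Y)$ Gaussian. Fix $b$ with $\dim H_b=\infty$ and suppress it where convenient. Let $R$ and $\hat R$ be the true and empirical covariance operators of $X$ on this window.

We identify a kernel with a Hilbert–Schmidt operator from $L_2(T_2)$ to $L_2[0,b]$. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ the operator norm. With $Gg=\sum_m\lambda_m^{-1/2}E[\xi_m\langle Y,g\rangle]\theta_m$, we have

$$\Delta_b(\beta)=\|R^{1/2}\beta-G\|^2 .$$

Define $\mathbb Xu=n^{-1/2}(\langle X_i,u\rangle)_{i\le n}$. Define $\mathbb Y$, $\mathbb M$ and $\mathbb E$ in the same way from $Y_i$, $Y_{b,i}^*$ and $Y_i-Y_{b,i}^*$. Then $\mathbb Y=\mathbb M+\mathbb E$. The operator $\mathbb M$ is determined by the observed predictors, and $\mathbb E$ is independent of them.

Let $A_L=\sum_{m\le L}\hat\lambda_m^{-1}\hat\theta_m(\mathbb X\hat\theta_m)'$. Then $A_L\mathbb X$ is the projection onto $\hat\theta_1,\dots,\hat\theta_L$, and $\|A_L\|_{\rm op}=\hat\lambda_L^{-1/2}$. The estimator (4) is

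$$\hat\beta=A_L\mathbb YQ,$$

where $Q$ is the projection onto $\hat\varphi_1,\dots,\hat\varphi_M$.

The last two results use a standard comparison of regularized covariance operators; compare Caponnetto and De Vito (2007) and Hucker and Wahl (2023).

**Lemma 6.4.** *There are absolute constants $c_0,C_0>0$ with the following property. Define $\nu>0$ by $\operatorname{trace}R(R+\nu)^{-1}=c_0n$. With probability tending to one,*

$$\tfrac12(R+\nu)\le\hat R+\nu\le\tfrac32(R+\nu), \tag{8}$$

*and, for all $L\le c_0n/6$,*

$$\hat\lambda_L\ge c_0\nu/4,\qquad\|R^{1/2}A_L\|_{\rm op}\le C_0 . \tag{9}$$

**Proposition 6.5.** *For deterministic $L=o(n)$ and $\tau_L=\lambda_{L+1}+n^{-1}\sum_{m>L}\lambda_m$,*

$$\Delta_b(A_L\mathbb Y)=O_p\{\kappa(b,\tau_L)+L/n\}.$$

## 7. Proofs

Unnumbered constants $c,C$ may change from line to line, except in the proof of Lemma 6.2.

**Proof of Theorems 2.2 and 3.2.** We may assume that $\dim H_1=\infty$. Let $B_w$ consist of the windows on which $Z_b=\mathcal L_X\beta$ for some $\beta$ with $\|\beta\|^2\le w$. Apply Lemma 6.1 with $\tau=\lambda_{N+1}(1)$ and $\epsilon=w\tau$. This gives

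$$\Lambda^1(J(B_w))\le32w(2N+1)\lambda_{N+1}(1).$$

The right-hand side tends to zero, since the eigenvalues are monotone and summable. Now take the union over integers $w$. ∎

**Proof of Proposition 2.3.** Let $E_w=\{b\in[p,q]:\|\beta_b\|\le w\}$, and let $b_i\in E_w$ converge to $b$. Any weak limit point of $\beta_{b_i}$ vanishes for $s>b$ and satisfies (2). By injectivity, it equals $\beta_b$. Thus $E_w$ is closed and $\beta_b$ is weakly continuous on it. Hence $I(b)=\langle\beta_b,r_{XY}\rangle$ is continuous on $E_w$.

Let $F$ be the closed set of points of $[p,q]$ near which $I$ is not constant. On a component of $[p,q]\setminus F$, the predictor $Y_b^*$ is constant, and hence so is $\beta_b$. By the preceding paragraph, $\beta_b$ has the same value at the endpoints of that component.

Suppose that $F\ne\emptyset$. Baire's theorem provides $w$ and a relatively open interval $O$ with $\emptyset\ne F\cap O\subset E_w$. Every point of $O\setminus F$ lies in a component with an endpoint in $F\cap O$, so $O\subset E_w$. Then $I(O)$ is an interval, and it has measure zero by Theorem 2.2. Thus $I$ is constant on $O$, a contradiction. We conclude that $F=\emptyset$ and $\beta_q=\beta_p$. ∎

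**Proof of Theorem 3.3.** (a) Let $\ell_j=\min\{L:\epsilon_L\le2^{-j}\}$. Exchanging the order of summation gives

$$\sum_j\ell_j2^{-dj}\le C\Big(1+\sum_L\epsilon_L^d\Big)<\infty .$$

On a window with $\dim H_b=\infty$ and truncation error $O(\epsilon_L)$, put

$$\beta_j=\sum_{m\le\ell_j}\lambda_m(b)^{-1}\theta_{m,b}\,E[\xi_{m,b}Z_b].$$

Then $\mathcal L_X\beta_j=\Pi_{\ell_j,b}Z_b$, so $\Delta_b(\beta_j)=O(2^{-j})$. Also,

$$\|\beta_j-\beta_{j-1}\|^2\le\Delta_b(\beta_{j-1})/\lambda_{\ell_j}(b).$$

Thus (6) holds, and Lemma 6.2 applies.

(b) Let $n_j=\#\{L:\epsilon_L>2^{-j/d}\}$ and $N_j=\max(n_j,j)$. Then

$$\sum_j2^{-j}N_j\ge\sum_L\min(\epsilon_L^d,1)=\infty .$$

The doubling assumption bounds $\epsilon_L$ below by a power of $L$, so $N_j=n_j$ for large $j$.

Take the pair and the set $B$ from Lemma 6.3. For $b\in B$ and $L_j\le L<L_{j+1}$, relations (5) and (7) give $e_L(b)=O(2^{-j/d})$. Since $L\le Cn_{j+1}$, doubling gives $\epsilon_L\ge c\,\epsilon_{n_{j+1}}\ge c2^{-j/d}$. Hence $e_L(b)=O(\epsilon_L)$. As $Y$ is scalar, $e_{1,L}(b)=e_L(b)/I(b)$. ∎

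**Proof of Theorem 4.1(a).** Set

$$n_j=\max\big(\min\{n:r_n\le2^{-j}\},\ \lceil2^{(1+d/2)j}\rceil\big),\qquad \ell_j=\lceil2^{-j}n_j\rceil .$$

Exchanging the order of summation shows that $\sum_j\ell_j2^{-dj}\le C(1+\sum_nr_n^{1+d})<\infty$.

Fix $b\in B$ with $\dim H_b=\infty$ and $I(b)>0$. By Lemma 6.2, it suffices to construct kernels satisfying (6). We obtain $\beta_j$ from one suitable realization of a sample of size $n=n_j$. For large $j$, both $r_n$ and $(\log n)/n$ are at most $2^{-j}$.

*Step 1: the noise.* Fix a non-zero $g$ in the range of $G^*$. Then $Gg\ne0$, so (C4) gives $\sigma^2=\operatorname{var}\langle g,Y-Y_b^*\rangle>0$. Put

$$\mathbb N_L=R^{1/2}A_L\mathbb E,\qquad v_L=\frac1n\|R^{1/2}A_L\|^2=\frac1n\sum_{m\le L}\frac{\langle\hat\theta_m,R\hat\theta_m\rangle}{\hat\lambda_m}.$$

Condition on predictors satisfying (8) and (9). For each $L\le c_0n/6$, both $\mathbb N_L$ and $\mathbb N_Lg$ are centered Gaussian, with covariance operators of norm at most $C/n$. Their conditional second moments satisfy $E\|\mathbb N_L\|^2\le Cv_L$ and $E\|\mathbb N_Lg\|^2=\sigma^2v_L$.

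We use the following consequence of the Gaussian concentration and Poincaré inequalities (Boucheron, Lugosi and Massart (2013)). Let $\eta$ be a centered Gaussian element whose covariance operator has norm at most $\omega^2$, and let $a$ be fixed. With probability at least $1-2e^{-u^2/2}$,

$$\big|\,\|a+\eta\|-(\|a\|^2+E\|\eta\|^2)^{1/2}\big|\le(1+u)\omega .$$

Take $u=2(\log n)^{1/2}$ and apply a union bound. With probability tending to one, simultaneously for all $L\le c_0n/6$,

$$\|\mathbb N_L\|\le C(v_L^{1/2}+2^{-j/2}),\qquad \|(R^{1/2}A_L\mathbb Y-G)g\|\ge\sigma v_L^{1/2}-C2^{-j/2}. \tag{10}$$

*Step 2: an accurate fit has small variance.* Now let $L$ and $Q$ be those of the tuned estimator. For large $j$, there is an event $\Omega_j$ of probability at least $1/2$ on which (8)–(10) hold and

$$L\le c_0n/6,\qquad\|\mathbb Y\|\le C,\qquad\|R^{1/2}\hat\beta-G\|\le C2^{-j/2}.$$

We work on this event. Since $\hat\beta(1-Q)=0$, we have $\|G(1-Q)\|\le C2^{-j/2}$. As $g$ lies in the range of $G^*$, it follows that $\|(1-Q)g\|\le C2^{-j/2}$. By (9),

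$$\|(R^{1/2}A_L\mathbb Y-G)g\|\le\|(R^{1/2}\hat\beta-G)g\|+C_0\|\mathbb Y\|\,\|(1-Q)g\|\le C2^{-j/2}.$$

Now (10) yields $v_L\le C2^{-j}$, and then $\|\mathbb N_L\|\le C2^{-j/2}$. The kernel $\bar\beta=A_L\mathbb MQ$ satisfies $R^{1/2}\bar\beta=R^{1/2}\hat\beta-\mathbb N_LQ$. Hence

$$\Delta_b(\bar\beta)\le C_12^{-j}\quad\text{on }\Omega_j, \tag{11}$$

where $C_1$ does not depend on $j$.

*Step 3: the smallest retained eigenvalue.* Choose an integer $C_2$, independent of $j$, such that $k=C_2\ell_j$ exceeds $3nv_L$ on $\Omega_j$. By (8), $R\ge\frac23\hat R-\frac13\nu$. Each $m\le L$ with $\hat\lambda_m\ge\nu$ therefore contributes at least $1/3$ to $nv_L$.

It follows that either $L<k$ or $\hat\lambda_k<\nu$. In both cases, $\hat\lambda_k\le\hat\lambda_L+\nu$. Using (8) and (9), we obtain

$$\lambda_k\le2(\hat\lambda_k+\nu)\le C\hat\lambda_L . \tag{12}$$

*Step 4: induction.* Start at a large index with any realization of $\bar\beta$ satisfying (11). Suppose that a deterministic kernel $\beta_{j-1}$ with $\Delta_b(\beta_{j-1})\le C_12^{1-j}$ has been chosen. Since $E\|\mathbb M-\mathbb X\beta_{j-1}\|^2=\Delta_b(\beta_{j-1})$, Markov's inequality gives

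$$\|\mathbb M-\mathbb X\beta_{j-1}\|^2\le8C_12^{-j}$$

with probability at least $3/4$. This event meets $\Omega_j$. Choose a sample in the intersection and let $\beta_j$ be the corresponding $\bar\beta$.

Since $A_L\mathbb X$ and $Q$ are orthogonal projections,

$$\|\beta_j\|\le\|A_L\mathbb M\|\le\|\beta_{j-1}\|+\hat\lambda_L^{-1/2}\|\mathbb M-\mathbb X\beta_{j-1}\| .$$

Together with (11) and (12), this proves (6). ∎

**Proof of Theorem 4.1(b).** Let $n_j=\min\{n:r_n\le2^{-j/d}\}$. Since $nr_n$ is eventually non-decreasing, $r_{n_j}\ge2^{-j/d}/2$ for large $j$. For such $j$, set $N_j=j+\lceil n_jr_{n_j}\rceil$; for the remaining $j$, set $N_j=j$. The sequence is non-decreasing, and for large $j$,

$$2^{-j}N_j\ge\tfrac12n_j\big(2^{-j/d}\big)^{1+d}.$$

Exchanging the order of summation and using $\sum r_n^{1+d}=\infty$ gives $\sum_j2^{-j}N_j=\infty$.

For large $j$ we also have $n_j2^{-j/d}\ge1$. Hence $j\le C\log n_j\le Cn_jr_{n_j}$, and so $L_j\le Cn_jr_{n_j}$.

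Take the pair from Lemma 6.3. For $n_j\le n<n_{j+1}$, use $L=L_j$ and $M=1$, so that $\hat\beta=A_L\mathbb Y$. Then $L/n\le Cr_n$ and $2^{-j/d}\le Cr_n$. Since $\tau_L\le2\sum_{m>L}\lambda_m$, Proposition 6.5 and (7) give $\Delta_b(\hat\beta)=O_p(r_n)$ on the set provided by the lemma.

For $d=1$, we have $I(b)=b$ almost everywhere. By monotonicity and $I(1)\le1$, which holds for the pair constructed below, this identity holds everywhere. ∎

**Proof of Lemma 6.1.** Let $b_0<\dots<b_p$ be windows in $B$ with $J(b_i)-J(b_{i-1})\ge16\epsilon$. It suffices to show that $p\le2N$, since a maximal $16\epsilon$-separated subset of $J(B)$ then supplies the centers of the intervals. Put $\Pi=\Pi_{N,b_p}$. By (5),

$$E\|(1-\Pi)Z_{b_i}\|^2\le2\epsilon,\qquad i=0,\dots,p. \tag{13}$$

In the regression case, let $D_i=P_{b_i}-P_{b_{i-1}}$. These projections are mutually orthogonal. We have $E\|D_iY\|^2\ge16\epsilon$, whereas (13) gives $E\|(1-\Pi)D_iY\|^2\le8\epsilon$. Hence $\|\Pi D_i\|_{\rm op}^2\ge1/2$, and

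$$p/2\le\sum_i\operatorname{trace}(\Pi D_i\Pi)\le N .$$

In the canonical case, abbreviate quantities at $b_i$ by the index $i$. For $1\le i\le l\le p$, equation (3) and $U_i\in H_{b_l}$ give

$$E[Z_iZ_l]=\rho_iE[U_iV_l]=\rho_i^2E[V_iV_l].$$

The covariance matrix of $Z_1,\dots,Z_p$ is thus the entrywise product of $K=(\min(J_i,J_l))$ and a correlation matrix. For $x\in\mathbb R^p$,

$$x'Kx\ge16\epsilon\sum_i\Big(\sum_{l\ge i}x_l\Big)^2\ge4\epsilon\|x\|^2 .$$

By the Schur product theorem, all eigenvalues of the covariance matrix are also at least $4\epsilon$. The total squared distance of the $Z_i$ from any $N$-dimensional subspace is therefore at least $4\epsilon(p-N)$. By (13), $4\epsilon(p-N)\le2\epsilon p$, so $p\le2N$. ∎

**Proof of Lemma 6.2.** Choose $p$ and $\gamma$ with $1/\alpha<p<d$ and $1<\gamma<p\alpha$. Increasing $\ell_j$ preserves (6), so we may assume that $\ell_j\ge2^{pj}$.

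By countable subadditivity, we may make three further assumptions:

- there are fixed $C$ and $j_0$ such that, for all $b\in B$, (6) holds for $j>j_0$ and $\|\beta_{j_0}\|\le C$;
- $\dim H_b=\infty$ for all $b\in B$;
- $B$ has a smallest element $b_0$.

For $0<\delta\le1$, define

$$j_\delta(b)=\min\{j>j_0:\lambda_{C\ell_j}(b)<\delta2^{-\gamma j}\}.$$

This index is finite, because $\lambda_{C\ell_j}(b)=O(2^{-p\alpha j})$. It is non-decreasing in $b$. All eigenvalues at $b_0$ are positive, so $j_\delta(b_0)\to\infty$ as $\delta\to0$. Take $\delta$ small enough that $j_\delta(b_0)>j_0+1$.

If $j_\delta(b)=j$, summing (6) gives

$$\|\beta_{j-1}\|\le C+C\delta^{-1/2}\sum_{j_0<i<j}2^{(\gamma-1)i/2}\le C'\delta^{-1/2}2^{(\gamma-1)j/2}.$$

Consequently, with $\tau=\delta2^{-\gamma j}$,

$$\kappa(b,\tau)\le C''2^{-j},\qquad\lambda_{C\ell_j+1}(b)\le\tau .$$

The constant $C''$ depends only on $C$ and $\gamma$, and not on $\delta$.

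By Lemma 6.1, the values $J(b)$ with $b\in B$ and $j_\delta(b)=j$ can be covered by $3C\ell_j$ intervals of length $32C''2^{-j}$. Taking all $j\ge j_\delta(b_0)$ gives a cover of $J(B)$. The sum of the $d$th powers of its lengths is at most a constant times

$$\sum_{j\ge j_\delta(b_0)}\ell_j2^{-dj},$$

which tends to zero with $\delta$. ∎

**Proof of Lemma 6.3.** The predictor will report the values of a Brownian motion at countably many times. The amplitudes of the reports are ordered so that recent values appear early among the principal components.

*The ordering.* With $N_0=0$, put

$$S_j=\sum_{k\le j}2^{-k}(N_k-N_{k-1}+2).$$

Summation by parts gives $S_j\ge\frac12\sum_{k\le j}2^{-k}N_k\to\infty$. Say that $t\in(0,1)$ has generation $k$ if it is an odd multiple of $2^{-k}$, and assign it the label $S_k-t$. Only finitely many labels lie below any given bound. We may therefore enumerate the dyadic points as $t_1,t_2,\dots$ in non-decreasing order of label.

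Let $x\in(0,1)$ be non-dyadic, and let $x^{(j)}$ be its truncation to $j-1$ binary digits. For large $j$ this point is positive, and its label is at most

$$S_{j-1}-x+2^{1-j}\le S_j-x .$$

A point $t<x$ of generation $k$ with label at most $S_j-x$ satisfies $0<x-t\le S_j-S_k$, so $k<j$. The number of such points is at most

$$\sum_{k<j}\{1+2^{k-1}(S_j-S_k)\}\le j+\sum_{l\le j}2^{l-1}(S_l-S_{l-1})=2j+\tfrac12N_j\le3N_j. \tag{14}$$

Thus $x^{(j)}$ is among the first $3N_j$ terms of the subsequence $(t_i:t_i<x)$.

*The processes.* Put $\varrho=2^{-1/d}$. For $x\in[0,1)$ with binary digits $x_k$, using terminating expansions for dyadic points, define

$$\chi(x)=(1-\varrho)\sum_kx_k\varrho^{k-1}.$$

This map is strictly increasing, and it is the identity if $d=1$. An interval of length $\varrho^j$ has a preimage of Lebesgue measure at most $3\cdot2^{-j}=3\varrho^{jd}$. Hence $\chi$ maps sets of full measure onto sets of positive $\Lambda^d$-measure.

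Choose $t_i'<1$ with $t_i<t_i'\le t_i+2^{-i}$. Inductively choose orthonormal $C^\infty$ functions $\psi_i$, with $\psi_i$ supported in $(\chi(t_i),\chi(t_i'))$. This is possible because each step imposes only finitely many linear constraints. Choose $a_i>0$ with $a_{i+1}\le a_i/2$ and $a_i\|\psi_i\|_{C^i}\le2^{-i}$.

For a Brownian motion $W$ and an independent standard normal variable $\zeta$, let

$$X(s)=\sum_ia_iW(\chi(t_i))\psi_i(s),\qquad Y=W(1)+\zeta .$$

The paths of $X$ are $C^\infty$. Also $\lambda_{m+1}(1)\le\sum_{i>m}a_i^2$, $I(1)\le1$ and $\rho_1^2(1)\le1/2$. The pair is therefore smooth.

*The windows.* By the Borel–Cantelli lemma, almost every $x$ is non-dyadic and lies in only finitely many intervals $(t_i,t_i')$. Let $B$ be the image of these $x$ under $\chi$, and fix $b=\chi(x)\in B$. On $[0,b]$, only the terms with $t_i<x$ contribute to $X$.

Write $x^{(j)}=t_i$. As $j\to\infty$ we have $i\to\infty$, so $\psi_i$ is eventually supported in $[0,b]$. The kernel $\beta=\psi_i/a_i$ then gives

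$$\mathcal L_X\beta=W(\chi(x^{(j)})),\qquad0<b-\chi(x^{(j)})\le2^{-(j-1)/d}.$$

It follows that $\dim H_b=\infty$ and $W(b)\in H_b$. Moreover, $H_b$ is contained in the closed span of $\{W(s):s\le b\}$. Hence $Y_b^*=W(b)$, $I(b)=2\rho_1^2(b)=b$ and $\Delta_b(\beta)\le2^{-(j-1)/d}$.

Finally, $L_j\ge3N_j+j/d$. By (14), all contributing terms after the first $L_j$ have index greater than $i+j/d$. The optimality of the Karhunen–Loève truncation gives

$$\|\beta\|^2\sum_{m>L_j}\lambda_m(b)\le a_i^{-2}\sum_{l>i+j/d}a_l^2\le2\cdot4^{-j/d}.$$

This proves (7). ∎

**Proof of Lemma 6.4.** Koltchinskii and Lounici (2017) prove the following for the sample covariance $\hat\Sigma$ of $n$ independent centered Gaussian elements with covariance $\Sigma$. Let $r=\operatorname{trace}\Sigma/\|\Sigma\|_{\rm op}$ and $u\ge1$. With probability at least $1-e^{-u}$,

$$\|\hat\Sigma-\Sigma\|_{\rm op}\le C\|\Sigma\|_{\rm op}\max\{(r/n)^{1/2},\ r/n,\ (u/n)^{1/2},\ u/n\},$$

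where $C$ is absolute.

Apply this to $(R+\nu)^{-1/2}X$, whose covariance has norm at most one and trace $c_0n$. With $u=c_0n$ and $c_0$ small, the bound is at most $1/2$. This proves (8).

Let $\mathbb W=\mathbb X(R+\nu)^{-1/2}$. On the same event, the $n\times n$ matrix $\mathbb W\mathbb W^*$ has norm at most $3/2$. Its trace has mean $c_0n$ and variance at most $2c_0$, so it exceeds $c_0n/2$ with probability tending to one. Its $L$th eigenvalue is then at least $c_0/4$ for $L\le c_0n/6$; otherwise the trace would be below $\frac32L+c_0n/4\le c_0n/2$.

The first part of (9) now follows from $\mathbb X\mathbb X^*\ge\nu\mathbb W\mathbb W^*$. For the second part, (8) gives

$$\|R^{1/2}A_L\|_{\rm op}^2\le2(1+\nu/\hat\lambda_L)\le2+8/c_0 .$$

This completes the proof. ∎

**Proof of Proposition 6.5.** From $c_0n\le L+\nu^{-1}\sum_{m>L}\lambda_m$, we obtain $\nu\le C\tau_L$ for large $n$. For any deterministic kernel $\beta$,

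$$R^{1/2}A_L\mathbb Y-G=(R^{1/2}\beta-G)-R^{1/2}(1-A_L\mathbb X)\beta+R^{1/2}A_L(\mathbb M-\mathbb X\beta)+R^{1/2}A_L\mathbb E .$$

We work on the event of Lemma 6.4. The first term has squared norm $\Delta_b(\beta)$. By (8), the squared norm of the second term is at most

$$2(\hat\lambda_{L+1}+\nu)\|\beta\|^2\le3(\lambda_{L+1}+\nu)\|\beta\|^2\le C\tau_L\|\beta\|^2 .$$

By (9) and Markov's inequality, the squared norms of the last two terms are $O_p(\Delta_b(\beta))$ and $O_p(L/n)$. Taking $\beta$ to be the minimizer in $\kappa(b,\tau_L)$ gives the result. ∎
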